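\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{palatino}
\usepackage{booktabs}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\OA}{\ensuremath{\mathit{OA}}}
\newcommand{\NA}{\ensuremath{\mathit{NA}}}

\title{A Short Proof of Sisterhood in the Gale-Shapley Matching Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that preferences are strict, and that some women lie to the
men-proposing Gale-Shapley algorithm while everybody else tells the truth.
It is known \cite{GF,AK} that if no liar ends up worse-off, then no woman is
worse-off and no man is better-off, even when the outcome is unstable under
the true preferences.

We reduce this theorem, in a few lines, to the textbook fact that the
algorithm finds the stable matching that is best for the men and worst for
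the women. Let each liar move her new partner to the top of her true list.
This makes the manipulated outcome stable, and changes nothing in the truthful
run. The same reduction proves the general theorem of \cite{GF}, which allows
quotas and blacklists on both sides and compares a woman's partners rank by
rank.
\end{abstract}

\section{Background}

\subsection{The Gale-Shapley Algorithm}

We use the terminology of Gonczarowski and Friedgut \cite{GF}. Until Section
\ref{generalizations}, there is a finite set $W$ of women and a set $M$ of as
many men, and each person has a list that strictly ranks all members of the
opposite sex.

\begin{defn}
A matching $S$ pairs off the women with the men; we write $S(p)$ for the
partner of $p$. A woman and a man block $S$ if each prefers the other over
their partner in $S$. If no pair blocks $S$, then $S$ is stable.
\end{defn}

The algorithm of \cite{GS} proceeds in nights. Every night, each man serenades
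the best woman on his list who has not yet rejected him, and each woman who is
serenaded keeps her favorite serenader and rejects the others. The couples of
the first night without rejections form the output. Since a man who is kept
returns on the next night, a woman prefers her final partner over every man
she rejects.

\begin{thm}[\cite{GS,MW}]\label{classical}
The output $G$ of the algorithm is a stable matching. If $S$ is any stable
matching, then no man $m$ prefers $S(m)$ over $G(m)$, and no woman $w$ prefers
$G(w)$ over $S(w)$.
\end{thm}

This classical theorem concerns a single set of lists and says nothing about
lying. It is the only result we need. For completeness, we prove it below,
with quotas and blacklists, as Theorem \ref{classical-general}.

\subsection{Previous Results}

A woman can sometimes profit by submitting a false list \cite{GSo}. The
sisterhood theorem of \cite{GF} describes the effect of such lies on everybody
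else. As observed there, the theorem follows at once from Theorem
\ref{classical} if the manipulated outcome is stable under the true lists.
The difficulty is that it need not be. The proof in \cite{GF} therefore
compares the truthful and manipulated runs directly, using six lemmas and an
infinite descent through ever earlier rejections. Five more lemmas and a
second descent handle quotas, and a reduction with dummy participants handles
blacklists. (Counts and statement numbers refer to the arXiv version.)

The one-to-one theorem was also obtained by Ashlagi and Klijn \cite{AK}. As
we recall it, their proof is an induction that compares the proposals made in
two runs; we have not rechecked this against their text. Recently, Bailey
\cite[Theorem 5.13]{Bailey} proved an analogue for a single woman who lowers
her own position in men's lists, by building an auxiliary stable matching that
would contradict Theorem \ref{classical}.

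We show that the general case reduces to the stable case. No chain of
rejections is traced and no third matching is built. Nor is the manipulated
run ever examined: we use only the stability of its output under the submitted
lists.

Moving a person's partner to the top of a list is an old device. Roth
\cite{Roth82} applies it to a lying man in proving that men cannot gain by
lying, and it also appears in \cite[Theorem 4.5]{Bailey}. Lies that promote one
man within a woman's true list are studied by Vaish and Garg \cite{VG}. What
we contribute, and have not seen elsewhere, is the observation that this
device, applied to the \emph{true} lists of all the liars at once, leaves the
truthful run intact and thereby proves the sisterhood theorem.

\section{Monogamous Matchings}

\subsection{The Theorem}

Some of the women, the \emph{liars}, submit arbitrary lists. The remaining
women, called \emph{innocent}, and all of the men submit their true lists.
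Let \OA\ be the run of the algorithm on the true lists, and $O$ its output,
the original matching. Let \NA\ be the run on the submitted lists, and $N$ its
output, the new matching.

\begin{defn}
A person $p$ is better-off if $p$ truly prefers $N(p)$ over $O(p)$, and
worse-off if $p$ truly prefers $O(p)$ over $N(p)$.
\end{defn}

\begin{thm}[{\cite[Theorem 2.2]{GF}}]\label{monogamous}
Suppose that none of the liars is worse-off. Then
\begin{enumerate}[(a)]
\item none of the women is worse-off, and
\item none of the men is better-off.
\end{enumerate}
\end{thm}

\subsection{When the New Matching Is Unstable}

The idea of the proof can be seen in the example of \cite[Section 2.3]{GF},
which we give with its free entries filled in. Lists run from best to worst,
and the liars are $w_1$ and $w_2$.

\begin{center}
\begin{tabular}{c c c c}
\toprule
$i$ & List of $m_i$ & True list of $w_i$ & False list of $w_i$ \\
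\midrule
1 & $w_1,w_3,w_2,w_4$ & $m_3,m_1,m_2,m_4$ & $m_3,m_4,m_1,m_2$ \\
2 & $w_2,w_3,w_1,w_4$ & $m_3,m_1,m_2,m_4$ & $m_1,m_3,m_2,m_4$ \\
3 & $w_3,w_2,w_1,w_4$ & $m_2,m_1,m_3,m_4$ & \\
4 & $w_1,w_4,w_2,w_3$ & $m_1,m_2,m_3,m_4$ & \\
\bottomrule
\end{tabular}
\end{center}

Here $O(w_i)=m_i$ for all $i$, while $N$ gives $w_1,w_2,w_3,w_4$ the partners
$m_3,m_1,m_2,m_4$. Under the true lists, $w_2$ and $m_3$ block $N$, so Theorem
\ref{classical} does not apply. Now take the true lists and move $m_1$ to the
top of the list of $w_2$. Then $N$ becomes stable. Moreover, the algorithm
still outputs $O$, because $m_1$ never serenades $w_2$ during \OA. So Theorem
\ref{classical} does apply to these lists.

\subsection{A General Proof}

\begin{proof}[Proof of Theorem \ref{monogamous}]
Start from the true lists, and for each liar $w$ move $N(w)$ to the top of her
list. Call the result the \emph{promoted} lists.

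\emph{Under the promoted lists, $N$ is stable.} A liar has her first choice,
so she is in no blocking pair. Any other pair has the same lists as in \NA,
under which $N$ is stable.

\emph{On the promoted lists, the algorithm outputs $O$.} A liar $w$ never
rejects $N(w)$ during \OA, or she would be worse-off. So whenever he serenades
her during \OA, he is already her favorite serenader. Promoting him therefore
changes none of her decisions, and the algorithm repeats \OA\ night by night.

By Theorem \ref{classical}, under the promoted lists no man prefers $N$ over
$O$ and no woman prefers $O$ over $N$. For the men and the innocent women
these are the true lists, and the liars are not worse-off by assumption.
\end{proof}

\section{Generalizations}\label{generalizations}

\subsection{Polygamous Matchings, Blacklists and Mismatched Quotas}

We treat all the generalizations of \cite{GF} together. The finite sets $W$
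and $M$ may now differ in size. An \emph{instance} gives each person $p$ a
strict list as before, an integer quota $n_p\ge0$, and a blacklist, which is a
set of members of the opposite sex. No relation between the quotas is assumed.
A pair $(w,m)$ is \emph{acceptable} if neither blacklists the other.

\begin{defn}
A matching $S$ is a set of acceptable pairs in which the set $S(p)$ of
partners of each person $p$ has at most $n_p$ members. Given $S$, we say that
$p$ wants $q\notin S(p)$ if $p$ prefers fewer than $n_p$ members of $S(p)$
over $q$. An acceptable pair outside $S$ blocks $S$ if its members want each
other. If no pair blocks $S$, then $S$ is stable.
\end{defn}

A woman is \emph{available} to a man if they form an acceptable pair and she
has not yet rejected him. Every night, each man $m$ serenades his $n_m$ best
available women, and each woman $w$ keeps her $n_w$ best serenaders and
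rejects the others. (Whoever has too few candidates takes all of them.) No
pair is rejected twice, so some night has no rejections. The couples of the
first such night form the output $G$.

As before, a man who is kept returns on the next night. Hence, once $w$ keeps
$n_w$ men whom she prefers over $m$, she has $n_w$ such men on every later
night. In particular,
\begin{equation}\label{rejection}
\text{if $w$ rejects $m$, then $G(w)$ consists of $n_w$ men whom she prefers
over $m$.}
\end{equation}

Liars may now falsify both their lists and their blacklists. The runs \OA\ and
\NA\ and their outputs $O$ and $N$ are defined as before. The next two
definitions, from \cite{GF}, refer to the true instance.

\begin{defn}
A woman $w$ is weakly better-off if $N(w)$ avoids her blacklist,
$|N(w)|\ge|O(w)|$, and for each $1\le i\le|O(w)|$ she ranks the $i$th best
member of $N(w)$ at least as high as the $i$th best member of $O(w)$.
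\end{defn}

\begin{defn}
A man $m$ has gained only worse matches if he ranks all of $O(m)$ above all of
$N(m)\setminus O(m)$.
\end{defn}

\begin{thm}[{\cite[Theorem 3.5, Corollaries 3.16 and 3.17]{GF}}]
\label{polygamous}
Suppose that every liar is weakly better-off. Then
\begin{enumerate}[(a)]
\item every woman is weakly better-off,
\item every man has gained only worse matches, and
\item $|N(p)|=|O(p)|$ for every person $p$.
\end{enumerate}
\end{thm}

\subsection{The Classical Theorem}

We first give the form that Theorem \ref{classical} takes in this setting.
Results of this kind are well known (see \cite{Roth84,RS}), and the proof is
the usual one, going back to \cite{GS}.

\begin{thm}\label{classical-general}
In any instance, the output $G$ is stable, and every stable matching $S$
satisfies the following.
\begin{enumerate}[(i)]
\item Each man $m$ ranks all of $G(m)$ above all of $S(m)\setminus G(m)$, and
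$|S(m)|\le|G(m)|$.
\item Each woman $w$ ranks all of $S(w)$ above all of $G(w)\setminus S(w)$,
and $|G(w)|\le|S(w)|$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $(w,m)\notin G$ be acceptable. If $w$ rejected $m$, then by
\eqref{rejection} she does not want him. Otherwise she was available to him on
the last night, so $G(m)$ consists of $n_m$ women whom he prefers over her,
and he does not want her. Thus $G$ is stable.

Suppose that a man $m\notin S(w)$ serenades $w$ on a night before which no
pair of $S$ has been rejected. All of $S(m)$ is then available to him, and $w$
is among his $n_m$ best available women, so he wants her in $S$. As $S$ is
stable,
\begin{equation}\label{full}
\text{$S(w)$ consists of $n_w$ men whom $w$ prefers over $m$.}
\end{equation}
It follows that no pair of $S$ is ever rejected. Indeed, on the first night on
which some $w$ rejects some $r\in S(w)$, she keeps $n_w$ men whom she prefers
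over $r$. One of them lies outside $S(w)$, contrary to \eqref{full}.

So if $S(m)\setminus G(m)$ is nonempty, its members are available to $m$ on
the last night, and $G(m)$ consists of $n_m$ women whom he prefers over them.
If $G(w)\setminus S(w)$ is nonempty, its members serenade $w$ on the last
night, and \eqref{full} holds for each of them. This proves (i) and (ii),
which are trivial when the respective difference is empty.
\end{proof}

Theorem \ref{classical} is the case of unit quotas, empty blacklists and
$|W|=|M|$. There a stable matching leaves nobody single, since a single woman
and a single man would block it.

\subsection{A General Proof}

The reduction needs one adjustment. A liar with a vacancy could still block
$N$ after promoting her partners, so we also remove her vacancies.

\begin{proof}[Proof of Theorem \ref{polygamous}]
Start from the true instance. For each liar $w$, move $N(w)$ to the top of her
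list, keeping the order within $N(w)$ and within its complement, and set her
quota to $|N(w)|$. Leave the true blacklists unchanged. Call the result the
\emph{promoted} instance. We continue to write $n_w$ for the true quota.

\emph{In the promoted instance, $N$ is stable.} It is a matching there, since
the new partners of each liar avoid her true blacklist. A liar has filled her
quota with her top choices, so she is in no blocking pair. Any other pair has
the same lists, blacklists and quotas as in \NA, under which $N$ is stable.

\emph{On the promoted instance, the algorithm outputs $O$.} The acceptable
pairs are those of the true instance, and only the liars have changed. So the
algorithm repeats \OA\ night by night, provided that each liar $w$, when faced
with her serenaders from any night of \OA, rejects the same men as in \OA.
There are two cases.
\begin{itemize}
\item She rejects nobody during \OA. Then all her serenaders lie in $O(w)$.
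Since $|O(w)|\le|N(w)|$, she still rejects nobody.
\item She rejects somebody during \OA. By \eqref{rejection}, $O(w)$ consists
of $n_w$ men whom she truly prefers over all the men she rejects. Since she is
weakly better-off, so does $N(w)$. Hence her quota is unchanged, and no man she
rejects is promoted. The men she rejects on each night thus remain her
lowest-ranked serenaders, and she rejects exactly them.
\end{itemize}

Now apply Theorem \ref{classical-general} to the promoted instance, with $G=O$
and $S=N$. The men have their true lists, so (i) gives (b).

For (a), let $w$ be innocent. She submitted her true blacklist, so $N(w)$
avoids it. By (ii), $|N(w)|\ge|O(w)|$, and $N(w)$ is a top segment of
$N(w)\cup O(w)$ in her true order. The $i$th best member of $N(w)$ is
therefore the $i$th best member of this union, and so is at least as good as
the $i$th best member of $O(w)$.

For (c), summing the inequalities in (i) over the men gives $|N|\le|O|$, and
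summing those in (ii) over the women gives $|O|\le|N|$. Hence all of these
inequalities are equalities.
\end{proof}

\section{Summary and Open Problems}

When every liar is weakly better-off, the original and the new matchings are
both stable in one instance, which differs from the true one only at the
liars, and the original matching is the men's optimum of that instance.
Sisterhood is thus the classical opposition between the interests of the two
sides, seen in a suitable instance.

With quotas, our reduction uses the rank-by-rank hypothesis to ensure that no
liar's number of partners drops, and that no liar ends up with a man she
rejected in the truthful run. It would be interesting to find the right
counterpart of promotion when lists and quotas are replaced by substitutable
choice functions. We have not addressed that setting.

\end{document}
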